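# The Noise-Measurement Complexity of Spectrum Balancing in Vectoring xDSL Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how many rounds of noise measurements spectrum balancing needs when the interference coefficients of a digital subscriber line (DSL) network are unknown. The network has N power variables, arbitrary inter-user, inter-carrier and self-interference, and power constraints coupled by linear precoding. We count measurements and place no limit on computation.**

**A controller that knows the power constraints and sees all measurements can reach an equilibrium, up to an average rate gap ε, in O(ε⁻³ log N) feasible rounds. The bound does not depend on interference strength, background noise or precoders, and it tolerates relative measurement errors of order √ε. For small fixed ε and fixed finite precision, Ω(log N) rounds are necessary. Two stronger goals cost far more in the worst case, even under arbitrarily weak interference. At finite precision, two autonomous Vectoring groups with private precoders need polynomially many rounds to reach a sufficiently small constant gap. Improving on the equilibrium's worst-case sum-rate guarantee needs Ω(N) exact measurements, or exponentially many at finite precision.**

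## I. Introduction

A DSL receiver can report its total noise power on each carrier, but often cannot attribute that noise to individual disturbers. Wolkerstorfer and Mecklenbräuker [1] made this the premise of a spectrum balancing model with inter-carrier interference (ICI), self-interference and Vectoring constraints. Because the coefficients are unavailable, they replaced sum-rate maximization by a game, and studied the associated variational inequality (VI) under a weak-interference condition. Their premise raises three questions. Can an equilibrium be found from noise measurements on every channel, without identifying the channel? What does autonomy of the Vectoring groups cost? And is it necessary to give up the sum-rate?

Iterative waterfilling [2] has been analyzed with spectral masks [3], ICI [4], asynchronous updates [5], coupling constraints [6] and measurement errors [7]. These guarantees require weak or specially structured interference. Sum-rate maximization is NP-hard with known coefficients [8], and local methods such as SCALE [9] use crosstalk information. For arbitrary unknown channels, the best previous bound we know of comes from identification, which takes N+1 rounds of exact measurements.

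A noise measurement is essentially a matrix-vector product. Logarithmically many such products suffice to solve zero-sum matrix games approximately [10]; see [11], [12] for lower bounds. Polylogarithmically many give a spectral approximation of a graph Laplacian [13]. Our game is not zero-sum, however, and the interference matrix is neither symmetric nor accessible through its transpose. Goldberg and Roth [14] find equilibria of general games by repeatedly solving and testing a hypothesized game, with a query count that grows with the description length of the game. We use this principle together with exponentiated-gradient updates [15]. To obtain a bound free of all channel parameters, we confine the powers to a window around the proportionally fair allocation [16].

Section II fixes the model and Section III gives the algorithm. Sections IV and V prove the following.

a) With coordination, every network admits an equilibrium with average gap at most ε after O(ε⁻³ log N) rounds, at measurement accuracy √ε/10 (Theorem 1).

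b) For a small absolute ε and any fixed finite precision, the order log N is optimal (Theorem 2).

c) At finite precision, two autonomous groups need $N^{\Omega(1)}$ rounds in the worst case, under any positive bound on the summed interference gains. The gap and the exponent depend on that bound (Theorem 3).

d) If interference raises the noise by at most a factor Λ, an equilibrium is within ln Λ of the optimal sum-rate. Any fixed improvement of this guarantee needs Ω(N) exact or $e^{\Omega(N)}$ finite-precision rounds (Theorem 4).

The lower bounds hold for randomized algorithms and need no complexity assumption. The network behind b) is inspired by chaos in random neural networks [17]. Result c) follows the communication approach to uncoupled dynamics [18]–[20] and uses a theorem of [21]. Result d) adapts arguments from statistical queries [22] and adaptive sensing [23].

## II. System Model

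We use the model of [1] and call a user-carrier pair a *tone*. There are N tones, with powers $p\in\mathbb R_+^N$. After normalizing by the direct gain and absorbing the SNR gap, the noise on tone i is

$$n_i(p)=\sigma_i+\sum_{j=1}^N A_{ij}p_j,\qquad \sigma_i>0,\quad A_{ij}\ge 0. \tag{1}$$

The matrix A, including its diagonal, is otherwise arbitrary. Spectral masks, sum-power limits and precoders define the feasible set

$$\mathcal Q=\{p\ge 0: Bp\le b\},$$

where $B\ge0$ has no zero column and $b>0$. This set is a product over the Vectoring groups. Given weights $w_i>0$ that sum to one, such as normalized symbol rates, put

$$R(q;n)=\sum_i w_i\ln(1+q_i/n_i),\qquad S(p)=R(p;n(p)).$$

Thus S is the sum-rate in nats per tone. The *gap* of an allocation is

$$G(p)=\max_{q\in\mathcal Q}R(q;n(p))-S(p). \tag{2}$$

It is the sum of what the groups could gain by waterfilling against their current noise. By concavity, $G(p)=0$ exactly when

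$$\sum_i w_i\frac{q_i-p_i}{n_i(p)+p_i}\le 0\qquad\text{for all }q\in\mathcal Q,$$

which is the VI of [1] written for the real network. We call $p\in\mathcal Q$ an *ε-equilibrium* if $G(p)\le\varepsilon$. This is a guarantee on average over tones.

In one *round*, the network transmits some $p\in\mathcal Q$ and obtains a vector $\tilde n$ with

$$|\ln(\tilde n_i/n_i(p))|\le\delta\qquad\text{for all }i. \tag{3}$$

Measurements are *exact* if δ = 0 and of *finite precision* if δ > 0. An algorithm must work for all errors allowed by (3). If randomized, it must succeed with probability at least 2/3.

A *coordinated* algorithm knows $\mathcal Q$ and w, sees all of $\tilde n$, and knows neither A nor σ. In an *autonomous* algorithm, each group knows only its own constraints and sees only its own measurements. The two notions coincide for a single group with residual crosstalk, the setting of [1, Sec. V-B].

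## III. Spectrum Balancing Algorithm

Fix $\varepsilon\in(0,1]$ and set $\beta=\varepsilon/4$. Let $\bar p$ maximize $\sum_i w_i\ln p_i$ over $\mathcal Q$. This requires no measurement, and the optimality condition reads

$$\sum_i w_i\,q_i/\bar p_i\le1\qquad\text{for all }q\in\mathcal Q. \tag{4}$$

The algorithm only transmits allocations from

$$\mathcal Q_\beta=\{p\in\mathcal Q:\ \beta\bar p\le p\le\bar p/\beta\}.$$

Write $\chi(p)=(1,p_1/\bar p_1,\dots,p_N/\bar p_N)$, indexed by $0,\dots,N$. By (1), there is a probability vector $a_i$ such that $n_i(p)=n_i(\bar p)\langle a_i,\chi(p)\rangle$. The algorithm keeps its own probability vector $\hat a_i$ and uses the forecast

$$\hat n_i(p)=\tilde n_i^0\,\langle\hat a_i,\chi(p)\rangle,$$

where $\tilde n^0$ is the noise measured at $\bar p$. Forecast errors are scored by $\psi(\theta)=e^{|\theta|}-1-|\theta|$.

**Algorithm 1** Waterfilling Against a Noise Forecast

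1. Transmit $\bar p$ and record $\tilde n^0$. Set all $\hat a_{ij}=1/(N+1)$.
2. Find $p\in\mathcal Q_\beta$ with $p=\arg\max_{q\in\mathcal Q_\beta}R(q;\hat n(p))$.
3. Transmit p and measure $\tilde n$. Set $\tilde e_i=\ln(\tilde n_i/\hat n_i(p))$ and $\theta_i=\operatorname{sign}(\tilde e_i)\,(|\tilde e_i|-2\delta)^+$.
4. If $\sum_i w_i\psi(\theta_i)\le\varepsilon/8$, return p.
5. Multiply each $\hat a_{ij}$ by $\exp(\beta\theta_i\chi_j(p))$, normalize each $\hat a_i$, and go to Line 2.

The maximizer in Line 2 is unique and continuous in $\hat n$, so p exists by Brouwer's theorem. Line 2 is an equilibrium problem with known coefficients and uses no measurement. We do not claim that it can be solved in polynomial time.

## IV. Convergence Analysis

We show a) that the restriction to $\mathcal Q_\beta$ costs little, b) that a large gap implies a large forecast error, and c) that the forecast errors have a bounded sum. We then construct networks on which no algorithm is faster in its dependence on N.

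### A. Restriction of the Dynamic Range

*Proposition 1:* For every $q\in\mathcal Q$ there is $q'\in\mathcal Q_\beta$ with $R(q';n)\ge R(q;n)-2\beta$ for all $n>0$.

*Proof:* Take $q'=(1-\beta)\min(q,\bar p/\beta)+\beta\bar p$, which lies in $\mathcal Q_\beta$. For $0<c\le1$ and $s\ge0$ we have $\ln(1+cs)\ge\ln(1+s)+\ln c$. By (4), the truncation therefore loses at most

$$\sum_i w_i\ln^+(\beta q_i/\bar p_i)\le\frac{\beta}{e}\sum_i w_i\,q_i/\bar p_i\le\frac\beta e .$$

The factor $1-\beta$ loses at most $-\ln(1-\beta)\le4\beta/3$. ■

### B. Forecast Errors and the Number of Rounds

*Proposition 2:* Let p be chosen in Line 2, and let $e_i=\ln(n_i(p)/\hat n_i(p))$. Then $G(p)\le2\beta+\sum_i w_i\psi(e_i)$.

*Proof:* Write $n=n(p)$, $y_i=n_i+p_i$ and $\hat y_i=\hat n_i(p)+p_i$. Applying $\ln t\le t-1$ to $t=(n_i+q_i)/\hat y_i$ gives

$$\ln\frac{n_i+q_i}{y_i}\le\frac{q_i-p_i}{\hat y_i}+\Big(\frac{y_i}{\hat y_i}-1-\ln\frac{y_i}{\hat y_i}\Big).$$

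For $q\in\mathcal Q_\beta$, the weighted sum of the first terms on the right is nonpositive by Line 2. The bracket is at most $\psi(e_i)$, because $y_i/\hat y_i$ lies between 1 and $\exp(e_i)$. Proposition 1 completes the proof. ■

*Proposition 3:* Line 5 decreases the relative entropy $\mathrm{KL}(a_i\|\hat a_i)$ by at least $\beta^2\psi(\theta_i)$.

*Proof:* Drop the index i. Put $z=\beta\chi(p)\in[\beta^2,1]^{N+1}$, $u=\langle a,z\rangle$ and $\hat u=\langle\hat a,z\rangle$. Two measurements enter $\tilde e$, so $|\tilde e-\ln(u/\hat u)|\le2\delta$. Hence θ lies between 0 and $\ln(u/\hat u)$. Since $e^{\theta z_j}\le1+(e^\theta-1)z_j$, the decrease is

$$\theta u-\ln\sum_j\hat a_je^{\theta z_j}\ \ge\ \theta u-(e^\theta-1)\hat u .$$

If θ > 0, then $u\ge e^\theta\hat u$, and the right side is at least $\hat u(\theta e^\theta-e^\theta+1)\ge\hat u\psi(\theta)$. If θ < 0, then $\hat u\ge e^{-\theta}u$, and it is at least $u\psi(\theta)$. Finally, $u,\hat u\ge\beta^2$. ■

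**Theorem 1:** Let $0<\varepsilon\le1$ and $0\le\delta\le\sqrt\varepsilon/10$. On every network of Section II, the coordinated Algorithm 1 transmits only feasible allocations and returns an ε-equilibrium after at most

$$2+128\,\varepsilon^{-3}\ln(N+1)$$

rounds.

*Proof:* The potential $\sum_i w_i\mathrm{KL}(a_i\|\hat a_i)$ is nonnegative and initially at most $\ln(N+1)$. By Proposition 3, each execution of Line 5 reduces it by more than $\beta^2\varepsilon/8=\varepsilon^3/128$. This bounds the number of rounds.

For $s\ge0$ and $0\le t\le0.3$,

$$\psi(s+t)=e^t\psi(s)+(e^t-1)s+\psi(t)\le2\psi(s)+2t^2 .$$

Here we used $e^t\le3/2$, $(e^t-1)s\le\psi(s)/2+(e^t-1)^2$ and $(e^t-1)^2+\psi(t)\le2t^2$. Since $|e_i|\le|\theta_i|+3\delta$, Proposition 2 gives at termination

$$G(p)\le\varepsilon/2+\varepsilon/4+18\delta^2\le\varepsilon.\qquad■$$

*Remark 1:* Limits on spectral efficiency, which are excluded in [1, Remark 1], need no knowledge of the coefficients either. Replace $\ln(1+s)$ by its minimum with a cap. Propositions 1 and 3 are unchanged, and Kakutani's theorem provides a fixed point in Line 2. Rates are 1-Lipschitz in $\ln n_i$, so $G(p)\le2\beta+2\sum_i w_i|e_i|$. With threshold $\varepsilon^2/128$ in Line 4 and $\delta\le\varepsilon/24$, we obtain an ε-equilibrium for the capped rates in $O(\varepsilon^{-4}\log N)$ rounds.

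### C. A Matching Lower Bound

Take M users with two tones $(i,\pm)$ each, so that N = 2M. The weights are equal and the constraints are $p_{i,+}+p_{i,-}\le1$. Fix $D=4\cdot10^6$ and $L=9\sqrt D$; constants are not optimized. Let μ be the uniform distribution on

$$\Omega=\{1,\dots,M\}^D\times\{\pm1\}^D\times[-L,L].$$

Each user i independently draws $\omega_i=(j,\xi,\zeta)$ from μ and has noise

$$n_{i,\pm}(p)=L\mp\zeta/2+\sum_{d=1}^Dp_{j_d,\mp\xi_d}\ \in[1,2D-1].$$

Put $x_i=p_{i,+}-p_{i,-}$, and let clip denote projection onto $[-1,1]$. Waterfilling against this noise gives the power difference $W(\omega_i,x)$, where

$$W(\omega,x)=\operatorname{clip}\Big(\zeta+\sum_d\xi_dx_{j_d}\Big).$$

For fixed noise, a user's unweighted rate is strongly concave with modulus $(2D)^{-2}$. Consequently

$$G(p)\ge\frac1{32D^2}\cdot\frac1M\sum_i\big(x_i-W(\omega_i,x)\big)^2. \tag{5}$$

The network is useful because waterfilling amplifies uncertainty about the disturbers.

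*Proposition 4:* Let $(Y_d,Y_d')$, $d\le D$, be i.i.d. pairs in $[-1,1]^2$, independent of the uniformly distributed $(\xi,\zeta)$, with $\mathbb E(Y_d-Y'_d)^2\ge4/D$. Put $Z=\sum_d\xi_dY_d$ and $Z'=\sum_d\xi_dY'_d$. Then

$$\mathbb E\big(\operatorname{clip}(\zeta+Z)-\operatorname{clip}(\zeta+Z')\big)^2\ge\frac1{144\sqrt D}.$$

*Proof:* Let $m=\mathbb E(Z-Z')^2\ge4$. Then $\mathbb E(Z-Z')^4\le3m^2+4m\le4m^2$, so the Paley–Zygmund inequality gives $\Pr(|Z-Z'|\ge1)\ge9/64$. Chebyshev's inequality gives $\Pr(|Z|>8\sqrt D)\le1/64$. Thus $|Z-Z'|\ge1$ and $|Z|\le8\sqrt D$ hold together with probability at least 1/8.

On this event the clipped values differ by at least 1 whenever $\zeta+Z\in[-1,0]$ (if $Z'>Z$) or $\zeta+Z\in[0,1]$ (if $Z'<Z$). This has conditional probability $1/(2L)$. ■

We prove the lower bound in a stronger feedback model. Each user knows its own $\omega_i$. In each of T rounds, all users simultaneously announce one of $K\ge2$ symbols, chosen as any function of their own data and the earlier announcements. The output p is a function of the transcript.

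Fix a deterministic protocol. Let $\mathcal F_t$ be the transcript after t rounds, and let $\Omega_{i,t}$ be the set of values of $\omega_i$ consistent with it. Given $\mathcal F_t$, the $\omega_i$ are independent with laws $\mu_{i,t}=\mu(\cdot\mid\Omega_{i,t})$. The next announcement selects one of at most K cells of $\Omega_{i,t}$, and these cells are determined by $\mathcal F_t$. By induction,

$$\mathbb E\,[1/\mu(\Omega_{i,t})]\le K^t. \tag{6}$$

Below, $\|\cdot\|$ is the total variation norm of a signed measure.

*Proposition 5:* Let $t\le t'\le T$, and let $h\in[0,1]^M$ be determined by $\mathcal F_t$. Then

$$\mathbb E\Big\|\frac1M\sum_jh_j(\mu_{j,t'}-\mu_{j,t})\Big\|\le\tau:=\sqrt{K^T/M}.$$

*Proof:* The densities $\varphi_{j,t}=d\mu_{j,t}/d\mu$ are martingales with values in $L^2(\mu)$. Increments of different users in the same round are conditionally independent and centered. Hence all the increments from time t on, multiplied by the $h_j$, are orthogonal in expectation. By (6),

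$$\mathbb E\Big\|\sum_jh_j(\varphi_{j,t'}-\varphi_{j,t})\Big\|_{L^2(\mu)}^2\le\sum_j\mathbb E\|\varphi_{j,T}\|_{L^2(\mu)}^2\le MK^T.$$

The $L^1(\mu)$ norm is at most the $L^2(\mu)$ norm. ■

**Theorem 2:** There are absolute constants $\varepsilon_0,c>0$ such that, for all large even N and all $\delta\in(0,1]$, every coordinated algorithm that finds an $\varepsilon_0$-equilibrium on all N-tone networks needs at least

$$c\,\frac{\ln N}{\ln(2/\delta)}$$

rounds in the worst case. This already holds with two tones per user and uncoupled sum-power constraints.

*Proof:* Rounding each $\ln n_{i,\pm}$ down to a multiple of δ satisfies (3). It turns the algorithm into a protocol with $\ln K=O(\ln(2/\delta))$. It therefore suffices to show that, if $K^T\le M^{1/10}$, then $G(p)>\varepsilon_0:=1/(64D^4)$ with probability $1-o(1)$. Our estimates are uniform over deterministic protocols, so they also cover randomized ones.

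Let x be the vector of power differences in the final output. Holding x fixed, let $\pi_{i,t}$ be the law of $W(\omega,x)$ for $\omega\sim\mu_{i,t}$. Define

$$V_t=\frac1M\sum_i\operatorname{Var}\pi_{i,t},\qquad r=\frac1M\sum_i\mathbb E_{Y\sim\pi_{i,T}}(x_i-Y)^2 .$$

These are functions of the full transcript, and $V_T\le r$. We will show that if r is small, then $V_t$ can never fall below 2/D.

*Step 1: replacing the disturbers' final laws by earlier ones.* For a finite measure ν on Ω, define a measure $P(\nu,t)$ on $[-1,1]$ as follows. Draw ω from ν, draw independent $Y_d\sim\pi_{j_d,t}$, and output $\operatorname{clip}(\zeta+\sum_d\xi_dY_d)$. For $t<T$ put

$$\Delta_{i,t}=\|P(\mu_{i,t+1},T)-P(\mu_{i,t+1},t)\|.$$

Let C be one of the cells of $\Omega_{i,t}$. Pass from $P(\mu|_C,T)$ to $P(\mu|_C,t)$ by changing the law of one $Y_d$ at a time. In the d-th change, fix the other Y's and all coordinates of ω except $j_d$. Let $h_j$ indicate that $\omega\in C$ when $j_d=j$. The change is then an image of the signed measure

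$$\frac1M\sum_jh_j(\mu_{j,T}-\mu_{j,t}).$$

Taking an image does not increase the norm, even though the map depends on x. The vector h is determined by $\mathcal F_t$ and the fixed coordinates of ω. Proposition 5 and integration over those coordinates bound the expected norm of the change by τ.

Summing over d and over the cells gives $\mathbb E[\mu(\Omega_{i,t+1})\Delta_{i,t}]\le KD\tau$. Since $\Delta_{i,t}\le2$, the Cauchy–Schwarz inequality and (6) yield

$$\mathbb E\Delta_{i,t}\le(2KD\tau K^T)^{1/2}=O(M^{-1/8}).$$

Also apply Proposition 5 from time 0 with $h=\mathbf 1$. As $T=O(\log M)$, Markov's inequality shows that with probability $1-o(1)$,

$$\max_{t<T}\frac1M\sum_i\Delta_{i,t}=o(1),\qquad\max_{t\le T}\Big\|\frac1M\sum_i\mu_{i,t}-\mu\Big\|=o(1). \tag{7}$$

*Step 2: persistence of the variance.* Fix a transcript satisfying (7), and suppose that $r\le D^{-2}$. Under μ, the variable $W(\omega,x)$ is symmetric and has modulus 1 with probability at least $1-1/L$. Hence $V_0\ge1/2$.

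Assume $V_t\ge2/D$. Choose i uniformly, then $\omega\sim\mu_{i,t+1}$, then independent $Y_d\sim\pi_{j_d,T}$. By (7), the law of ω is within $o(1)$ of μ. Under μ, the indices $j_d$ are uniform and the signs are independent of them. Therefore

$$\mathbb E\Big(W(\omega,x)-\operatorname{clip}\big(\zeta+\textstyle\sum_d\xi_dY_d\big)\Big)^2\le Dr+o(1)\le\frac1D+o(1).$$

The functional $X\mapsto(\mathbb E\operatorname{Var}(X\mid i))^{1/2}$ is 1-Lipschitz in $L^2$. Together with the first part of (7), this gives

$$\sqrt{V_{t+1}}\ge\Big(\frac1M\sum_i\operatorname{Var}P(\mu_{i,t+1},t)\Big)^{1/2}-\frac1{\sqrt D}-o(1).$$

Conditioning further on ω can only lower the average variance. By (7), we may then take $\omega\sim\mu$ at a cost of $o(1)$. The resulting quantity is half the expectation in Proposition 4, where $Y_d,Y'_d$ are conditionally independent draws from $\pi_{j_d,t}$. These pairs satisfy $\mathbb E(Y_d-Y_d')^2=2V_t\ge4/D$. With $\sqrt D=2000$ we obtain, for large M,

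$$\sqrt{V_{t+1}}\ge(288\sqrt D)^{-1/2}-D^{-1/2}-o(1)\ge1.6\,D^{-1/2}.$$

Thus $V_{t+1}\ge2/D$. By induction $V_T\ge2/D$, which contradicts $V_T\le r\le D^{-2}$.

*Step 3: conclusion.* We have shown that $r>D^{-2}$ with probability $1-o(1)$. Given $\mathcal F_T$, the average in (5) has mean r and consists of M independent terms in $[0,4]$. It therefore exceeds $1/(2D^2)$ with probability $1-o(1)$, and (5) gives $G(p)>\varepsilon_0$. ■

For fixed $\varepsilon\le\varepsilon_0$ and $0<\delta\le\sqrt\varepsilon/10$, Theorems 1 and 2 show that the worst-case number of rounds is **Θ(log N)**.

## V. Lower Bounds under Weak Interference

Call a network *α-weak* if every row sum of A is at most α. In our notation, the sufficient condition proposed in [1, Eq. (18)] is α-weakness for some α < 1.

*Remark 2:* With coupled constraints, this condition does not imply uniqueness, contrary to [1, Prop. 4]. Take equal weights, $n_1=1+p_2/2$, $n_2=10$ and the constraint $8p_1+p_2\le1$. The marginal rates per unit of budget are proportional to $(1/9,1/10)$ at $p=(1/8,0)$ and to $(1/12,1/11)$ at $p=(0,1)$. Both points therefore solve the VI. The argument in [1] locates the eigenvalues of a nonsymmetric Jacobian, which does not establish positive definiteness. We do not use that proposition.

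### A. Coexistence of Two Autonomous Vectoring Groups

In this subsection, $\|x\|^2$ denotes the mean of the squared coordinates of x. We use the following theorem of Ganor, Karthik C. S. and Pálvölgyi [21, Thm. 1.2].

*There are constants $\lambda,\varepsilon_1>0$ with this property. Suppose one party holds a λ-Lipschitz map $f:[0,1]^k\to[0,1]^{k'}$ and another holds a λ-Lipschitz map $g:[0,1]^{k'}\to[0,1]^k$, where $k'=O(k)$. Then finding x with $\|g(f(x))-x\|\le\varepsilon_1$ requires $2^{\Omega(k)}$ bits of randomized communication.*

Repeating and padding coordinates, translating, and composing with nearest-point projections changes only the constants. We may therefore assume $f,g:[-1,1]^k\to[-\frac12,\frac12]^k$. We encode each map in a precoder, so that waterfilling plays the role of the imitation game in [19].

Let $1/\alpha$ be a large integer. Put $\mathcal L=\{0,\alpha^6,2\alpha^6,\dots,1\}^{4k}\setminus\{0\}$ and $m=|\mathcal L|$. There is one carrier, and all weights are equal. For each $a\le k$ and each sign, the first group has an *input block* of $\alpha^{-4}m$ lines and an *output block* of m lines. Denote their average powers by $\alpha^2u_{a,\pm}$ and $v_{a,\pm}$, and write $z=(u,v)$.

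For $x\in[-1,1]^k$, define the point $z_f(x)$ by

$$u_{a,\pm}=2\pm x_a-\alpha x_a^2/4,\qquad v_{a,\pm}=(1\pm f_a(x))/2 .$$

Let $\mathcal Z_f$ be the convex hull of these points. The constraints of the group are

$$\langle\ell,z\rangle\le H_f(\ell):=\max_{\bar z\in\mathcal Z_f}\langle\ell,\bar z\rangle,\qquad\ell\in\mathcal L. \tag{8}$$

They have nonnegative coefficients and positive right sides, and there are fewer constraints than lines. After repetition and scaling, they are unit per-line masks for a square matrix of precoder power gains. They imply $u\le3$ and $v\le1$.

The second group is built from g in the same way, with primed variables. Output lines have noise 1. Lines in the first group's input block $(a,\pm)$ have noise $n_{a,\pm}=1+\alpha v'_{a,\mp}$, and symmetrically for the second group. The network is α-weak, and A and σ do not depend on f or g. Put $y_a=v_{a,+}-v_{a,-}$ and $y'_a=v'_{a,+}-v'_{a,-}$.

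*Proposition 6:* Every $\alpha^6$-equilibrium satisfies $\|g(f(y'))-y'\|=O(\sqrt\alpha)$, with a constant depending only on λ.

*Proof:* Fix the second group's powers. If the first group uses equal powers within each block, its weighted rate is $km\alpha^{-4}/N\ge1/8$ times

$$\Phi(z)=\frac1k\sum_{a,\pm}\Big[\ln\Big(1+\frac{\alpha^2u_{a,\pm}}{n_{a,\pm}}\Big)+\alpha^4\ln(1+v_{a,\pm})\Big].$$

Unequal powers with the same averages give no more, by concavity. Hence the equilibrium satisfies $\Phi(z)\ge\Phi^*-8\alpha^6$, where $\Phi^*$ is the maximum under (8).

By the minimax theorem,

$$\min_{\bar z\in\mathcal Z_f}\sum_j(z_j-\bar z_j)^+=\max_{\ell\in[0,1]^{4k}}\big(\langle\ell,z\rangle-H_f(\ell)\big)\le12k\alpha^6. \tag{9}$$

The inequality follows by rounding ℓ up to the grid and applying (8). Let $\bar z=(\bar u,\bar v)$ attain the minimum, and write $\bar z=\mathbb E\,z_f(X)$ for a random $X\in[-1,1]^k$.

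All partial derivatives of Φ lie in $[0,1/k]$, and those with respect to v are at least $\alpha^4/(2k)$. Since $\bar z$ is feasible,

$$\Phi^*\ge\Phi(\bar z)\ge\Phi(\min(z,\bar z))\ge\Phi^*-20\alpha^6. \tag{10}$$

It follows that $\sum_j(\bar v_j-v_j)^+\le40k\alpha^2$. Together with (9), this gives $\sum_j|\bar v_j-v_j|=O(k\alpha^2)$, and hence $\|y-\mathbb Ef(X)\|=O(\alpha)$.

Next, we have

$$n_{a,+}^{-1}-n_{a,-}^{-1}=\alpha y'_a+O(\alpha^2),\qquad n_{a,+}^{-1}+n_{a,-}^{-1}=2+O(\alpha).$$

Expanding the logarithms shows that, for every random $X\in[-1,1]^k$,

$$\Phi(\mathbb E\,z_f(X))=\Phi_0-\tfrac12\alpha^3\,\mathbb E\|X-y'\|^2+O(\alpha^4),$$

where $\Phi_0$ does not depend on X. Comparing $\bar z$ with the feasible point $z_f(y')$ and using (10) gives $\mathbb E\|X-y'\|^2=O(\alpha)$. Thus $\|y-f(y')\|=O(\sqrt\alpha)$. Symmetrically, $\|y'-g(y)\|=O(\sqrt\alpha)$. The Lipschitz property of g finishes the proof. ■

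**Theorem 3:** For every α > 0 there are $\varepsilon,c>0$ and infinitely many N for which the following holds for all $\delta\in(0,1]$. Suppose that two groups, each knowing only its own constraints and measurements, find an ε-equilibrium on every α-weak single-carrier two-group network with N lines. If they use T rounds and exchange J additional bits in the worst case, then

$$T\ln(2/\delta)+J\ge N^c.$$

This remains true if both groups know A and σ.

*Proof:* Decrease α until the construction applies and the error in Proposition 6 is at most $\varepsilon_1/2$. Set $\varepsilon=\alpha^6$. The holders of f and g each simulate one group.

In each round, each party sends the 2k noise levels that it causes in the other group, with logarithms rounded to multiples of δ. This takes $O(k\ln(2/\delta))$ bits and satisfies (3). At the end, the second party announces $y'$ to a sufficiently small constant precision, using $O(k)$ bits.

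This protocol solves the fixed-point problem, so

$$O\big(k(T+1)\ln(2/\delta)\big)+J\ge2^{\Omega(k)}.$$

For fixed α we have $N=2^{\Theta(k)}$, and the claim follows. ■

Autonomous algorithms have J = 0. On the same networks, for fixed $0<\delta\le\sqrt\varepsilon/10$, Theorem 1 shows that coordination reduces the number of rounds exponentially.

### B. Sum-Rate Maximization

Say that a network has *noise rise at most* Λ if $n_i(p)\le\Lambda\sigma_i$ for all i and all $p\in\mathcal Q$. In that case $S(q)\le R(q;\sigma)\le R(q;n(p))+\ln\Lambda$ for all $p,q\in\mathcal Q$, which gives the following.

*Observation 1:* If the noise rise is at most Λ, then $S(p)\ge\max_{\mathcal Q}S-\ln\Lambda-G(p)$.

Waterfilling against the background noise alone also loses at most ln Λ. We show that this simple guarantee cannot be improved with few measurements.

**Theorem 4:** Fix Λ > 1 and α, ε > 0. There is c > 0 such that the following holds for each fixed δ ≥ 0 and all large N. Let a coordinated algorithm use at most cN rounds if δ = 0, or at most $\exp(c\delta^2N)$ rounds if δ > 0. Then there are an α-weak network with $\mathcal Q=[0,1]^N$ and noise rise at most Λ, and measurements satisfying (3), for which with probability at least 2/3 the output obeys

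$$S(p)\le\max_{\mathcal Q}S-\ln\Lambda+\varepsilon.$$

*Proof:* Use equal weights and small constants σ, η > 0, and put $\gamma=(\Lambda-1)/(1+2\eta)$. Let $h\in\{0,1\}^N$ have independent entries of mean η, and let $o\in[0,\eta^2]^N$ be an offset specified below. All tones have the noise

$$n_i(p)=\sigma\Big(1+\frac{\gamma}{\eta N}\langle h+o,p\rangle\Big).$$

Write $m(p)=\frac1N\sum_jp_j$. For fixed $p\in\mathcal Q$, Hoeffding's inequality gives

$$\Pr\Big(\Big|\frac{\langle h,p\rangle}{\eta N}-m(p)\Big|>t\Big)\le2e^{-2\eta^2t^2N}. \tag{11}$$

Call p *typical* if this deviation is at most η.

With probability tending to one, the all-ones vector is typical. The noise rise is then at most Λ, and the row sums are at most σΛ. Switching off the disturbers marked by h achieves

$$S(\mathbf 1-h)\ge(1-2\eta)\ln\Big(1+\frac1{\sigma(1+\gamma\eta)}\Big).$$

If γη < 1, concavity shows that every typical p satisfies

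$$S(p)\le\ln\Big(1+\frac{m(p)}{\sigma(1+\gamma m(p)-\gamma\eta)}\Big)\le\ln\Big(1+\frac1{\sigma(1+\gamma-\gamma\eta)}\Big).$$

As η → 0 and then σ → 0, the difference between these bounds tends to ln Λ. Fix $\sigma\le\alpha/\Lambda$ and η so that it exceeds $\ln\Lambda-\varepsilon$. It remains to show that the output is typical with probability tending to one, uniformly over deterministic algorithms. Averaging over the random seed then yields a hard network for any randomized algorithm.

*Finite precision.* Take $o=0$. Answer a query p with $\sigma(1+\gamma m(p))$ whenever (3) permits, and truthfully otherwise. The default answers generate a sequence of queries and an output that do not depend on h. By (11), each default answer is inadmissible with probability at most $2\exp(-2\eta^2\delta^2N/\gamma^2)$. For $c\le\eta^2/\gamma^2$, a union bound shows that, with probability tending to one, all of them are admissible and the output is typical.

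*Exact measurements.* Choose ρ so that a standard normal variable lies in $[-\rho,\rho]$ with probability at least $e^{-\eta^4/2}$, and put $\kappa=\eta^2/(2\rho)$. Let g be an independent standard Gaussian vector conditioned on $[-\rho,\rho]^N$, and set $o=\kappa(\rho\mathbf 1+g)$.

Each round reveals one linear functional of $h+\kappa g$. After orthogonalizing and adding queries, we may assume that exactly $T=\lfloor cN\rfloor$ adaptively chosen orthonormal functionals are revealed. Their values form a vector $Y\in\mathbb R^T$ of Euclidean length at most $2\sqrt N$, and the output is a function $p(Y)$.

Without the conditioning of g, each coordinate of Y would be Gaussian with variance κ², given h and the earlier coordinates. With the conditioning, the density of Y given h is therefore at most $e^{\eta^4N/2}(2\pi\kappa^2)^{-T/2}$. The ball of radius $2\sqrt N$ in $\mathbb R^T$ has volume at most $(8\pi eN/T)^{T/2}$. Integrating over this ball and applying (11) for each fixed Y gives

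$$\Pr\big(p(Y)\text{ is not typical}\big)\le2e^{-3\eta^4N/2}\Big(\frac{4eN}{\kappa^2T}\Big)^{T/2}.$$

This tends to zero when c is small enough. ■

The linear bound has the right order. Transmitting zero, and then each tone alone, identifies σ and A in N+1 exact rounds.

## VI. Conclusions

An approximate spectrum balancing equilibrium can be found without identifying the interference coefficients and without assuming that they are small. With coordination, O(log N) rounds of noise measurements suffice on every network for any fixed average gap. This order is optimal for small fixed gaps at fixed finite precision. In the worst case at finite precision, autonomy raises the cost to at least a power of N, and near-optimality of the sum-rate raises it to an exponential. The latter gives a formal reason for the choice of an equilibrium objective in [1].

The results are asymptotic, and the hard instances use the full generality of the model rather than typical cable data. Theorem 1 bounds measurements but not computing time. The optimal dependence on ε remains open, as does the necessity of log N rounds when measurements are exact.
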